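# Sharp Settling Times for Bearing-constrained Formation Tracking of Nonholonomic Agents with Slow or Stationary Leaders

Claude

*Autonomous unpublished manuscript*

**Abstract.** This letter determines how fast the two communication-free formation tracking protocols of Tran and Kim converge when the leaders are slow or at rest. The formation is bearing localizable, sensing is undirected, and in the bearing-only case neighbors are assumed to stay apart. For small leader speed $s$ and small tolerance $\epsilon$, the worst-case total time during which the position error exceeds $\epsilon$ has exact order $\log(2+s/\epsilon^2)/(s+\epsilon^2)^2$. With stationary leaders, almost every solution converges like $t^{-1/4}$, travels an infinite distance, and never settles its headings. A first-order filter that needs no new measurement preserves global convergence and reduces the denominator to $s+\epsilon^2$. The resulting decay $t^{-1/2}$ at rest, and exponential rate of order $s$ in motion, are optimal among smooth time-invariant controllers satisfying stated regularity conditions.

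## I. Introduction

In bearing-constrained formation tracking, agents acquire a pattern prescribed by inter-agent directions while following moving leaders [1], [2]. For nonholonomic agents, the leaders' velocity is given to the followers in [2] and estimated through communication in [3]. Tran and Kim [4] removed both requirements with a smooth adaptive law that works for all positive gains. Their proof uses the invariance principle and gives no rate. Communication-free tracking has also been obtained for double integrators [5] and, using bearing rates, for Euler–Lagrange agents [6].

Recent rate estimates rely on excitation. The prescribed rates in [7] need persistently exciting bearings, and the exponential rate in [8] needs reference speeds bounded away from zero. Vanishing references are treated in [9] by time-varying feedback with relative velocity measurements. At rest, smooth nonholonomic stabilizers are known to converge slowly, and $t^{-1/2}$ decay is familiar from particular designs; see [10] and its references.

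The followers in [4] do not know the leaders' speed, so one set of gains must serve both cruising and stopping. It is therefore natural to ask what their velocity adaptation costs as the leaders become slow. This letter answers the question with matching upper and lower bounds that are uniform in the speed $s$ down to zero. As a second contribution, we show that one filter per follower improves every entry of the following table. All entries are exact orders, under the assumptions given in the abstract.

| | Protocols of [4] | With the filter |
|---|---|---|
| Worst-case time outside tolerance $\epsilon$ (small $s,\epsilon$) | $\dfrac{\log(2+s/\epsilon^2)}{(s+\epsilon^2)^2}$ | $\dfrac{\log(2+s/\epsilon^2)}{s+\epsilon^2}$ |
| Local exponential rate (small $s>0$) | $s^2$ | $s$ |
| Position error ($s=0$, almost every solution) | $t^{-1/4}$ | $t^{-1/2}$ |
| Distance traveled ($s=0$, almost every solution) | $t^{1/2}$ | $\log t$ |

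Third, we prove that the orders $s$ and $t^{-1/2}$ cannot be improved by smooth time-invariant dynamic controllers, even centralized ones, under the conditions of Theorem 3. We know of no earlier two-sided estimate of this uniform kind for nonholonomic tracking.

The tools have known origins. The basic energy function is that of [4]. The filter is the approximate differentiator of [11], used with time-varying feedback for nonholonomic formations in [12]. It acts here as a Zames–Falb multiplier [13]. We make the energy strictly decreasing by adding cross terms, as in [14], and one of them extends a term used in [15].

Section II states the problem, and Section III introduces the filter. Sections IV and V treat slow and stationary leaders. Section VI gives an example, and Section VII concludes.

## II. Preliminaries and Problem Formulation

*Notation.* The Euclidean norm is $|\cdot|$, and $\operatorname{col}$ stacks vectors. Positive constants $c,C$ may change from line to line. They may depend on the formation, the controller and the set of initial states, but not on the leaders' velocity, the tolerance or the particular solution. We write $x\asymp y$ if $cy\le x\le Cy$.

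### A. Formations and potentials

Consider agents in $\mathbb R^d$, $d\in\{2,3\}$, with an undirected sensing graph and neighbor sets $\mathcal N_i$. Each of the $N\ge1$ followers obeys

$$\dot p_i=u_ih_i,\qquad \dot h_i=\omega_i\times h_i,\qquad |h_i|=1. \tag{1}$$

The target positions $p_i^*(t)=p_i^*(0)+v_ct$ are distinct, and the leaders follow theirs exactly. Write $v_c=sh_c$, where $s\ge0$ and $|h_c|=1$. All stacked vectors range over the followers. In particular, $\delta=\operatorname{col}(p_i-p_i^*)$ and $v=\mathbf 1_N\otimes v_c$.

Let $z_{ij}=p_j-p_i$ and $g_{ij}=z_{ij}/|z_{ij}|$, with target values $z^*_{ij}$ and $g_{ij}^*$. Put $P_g=I-gg^\top$. The bearing-only and displacement-based laws of [4] use, respectively,

$$r_i=\sum_{j\in\mathcal N_i}(g_{ij}-g_{ij}^*),\qquad r_i=\sum_{j\in\mathcal N_i}P_{g_{ij}^*}z_{ij}. \tag{2}$$

In both cases $r=-\nabla U(\delta)$, where, summing once over each edge,

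$$U=\sum\big(|z_{ij}|-g_{ij}^{*\top}z_{ij}\big),\qquad U=\tfrac12\sum|P_{g_{ij}^*}z_{ij}|^2=\tfrac12\delta^\top\mathcal B_{ff}\delta .$$

**Assumption 1.** The formation is bearing localizable, that is, $\mathcal B_{ff}$ is positive definite.

This assumption is in force throughout. It follows from the assumptions of [4], namely infinitesimal bearing rigidity and at least two leaders.

Both potentials are convex and nonnegative. Both have a positive definite Hessian $K$ at $0$, since the two Hessians differ only by the edge weights $1/|z^*_{ij}|$. Hence $r$ vanishes only at $\delta=0$, and $|\delta|\le C(1+U)$. Near $0$, the map $\delta\mapsto r$ is a diffeomorphism and $U\asymp|\delta|^2\asymp|r|^2$. All results below hold for both choices in (2).

### B. Problem formulation

A solution is *admissible* if it exists for all $t\ge0$ and, in the bearing-only case, the distances between neighbors are bounded away from zero. For a closed loop and a set $\mathcal X$ of initial states, define the settling time

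$$T(\epsilon,v_c)=\sup_{\mathcal X}\ \operatorname{meas}\{t\ge0:|\delta(t)|>\epsilon\}.$$

The *exponential rate* $\gamma$ of an equilibrium is minus the largest real part of an eigenvalue of its linearization.

**Problem 1.** Determine the orders of $T$ and $\gamma$ for the protocols of [4] when $s$ and $\epsilon$ are small. Decide whether smooth feedback with the same measurements can do better.

## III. Formation Tracking with a Lead Filter

### A. Proposed protocol

For $k_1,k_2>0$ and $k_3\ge0$, let each follower apply

$$\begin{cases}
\dot\sigma_i=r_i-\sigma_i,\qquad f_i=r_i+k_3(r_i-\sigma_i),\\
u_i=h_i^\top(k_1f_i+\xi_i),\\
\dot\xi_i=h_ih_i^\top f_i-P_{h_i}\xi_i,\\
\omega_i=k_2\,h_i\times(f_i+\xi_i).
\end{cases} \tag{3}$$

For $k_3=0$ we discard $\sigma$, and (3) is exactly the law of [4]. Set

$$m=2\ \text{ if }k_3=0,\qquad m=1\ \text{ if }k_3>0 .$$

Let $X=\operatorname{col}(\delta,\xi,\sigma)$, $\tilde\xi=\xi-v$, $\rho=k_3(r-\sigma)$, $D=\operatorname{blkdiag}(h_ih_i^\top)$ and $P=I-D$. Then $f=r+\rho$ and

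$$\dot\delta=D(k_1f+\xi)-v,\qquad \dot\xi=Df-P\xi,\qquad \dot h=k_2P(f+\xi).$$

Three identities follow directly:

$$\dot\delta=\tilde\xi+(k_1D+P)\dot\xi,\qquad \dot h=k_2(f-\dot\xi),\qquad P\dot\delta=-Pv. \tag{4}$$

In the displacement-based case the vector field grows at most linearly in $X$, so every solution is admissible.

### B. Stability analysis

Put $\alpha_i=h_c^\top h_i$ and

$$H=\frac{s}{k_2}\sum_i(1-\alpha_i),\qquad V_0=U+\tfrac12|\tilde\xi|^2+H.$$

This is the function used in [4]. Since $\dot\xi+\dot h/k_2=f$,

$$\dot V_0=-r^\top\dot\delta+\xi^\top\dot\xi-v^\top f=\rho^\top\dot\delta-Q_0, \tag{5}$$

where $Q_0=k_1|Df|^2+|P\xi|^2\asymp|\dot\xi|^2$. To handle the term $\rho^\top\dot\delta$, we use the Bregman divergence

$$\Delta(x,y)=U(x)-U(y)+r(y)^\top(x-y)\ge0 .$$

**Theorem 1.** For all $v_c$, $k_1,k_2>0$ and $k_3\ge0$, every admissible solution under (3) satisfies $\delta\to0$, $\xi\to v$ and $\sigma\to0$. If $s>0$, each $h_i$ tends to $h_c$ or $-h_c$.

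*Proof.* Define

$$F(t)=e^{-t}U(\delta(t))+\int_0^te^{\tau-t}\Delta(\delta(t),\delta(\tau))\,d\tau\ge0 .$$

Differentiation gives $\dot F=-F+(\sigma-r-e^{-t}\sigma(0))^\top\dot\delta$. By (5), the function $\bar V=1+V_0+k_3F+k_3e^{-t}\sigma(0)^\top\delta$ satisfies

$$\dot{\bar V}=-Q_0-k_3F-k_3e^{-t}\sigma(0)^\top\delta .$$

Since $|\delta|\le C(1+U)$, for large $t$ we have $\bar V\ge(1+V_0)/2$ and $\dot{\bar V}\le-Q_0+C|\sigma(0)|e^{-t}\bar V$. Thus the solution is bounded and $Q_0$ is integrable. By admissibility, the solution stays in a compact set on which the vector field is smooth. Barbalat's lemma gives $Q_0\to0$.

Consider a solution in the $\omega$-limit set. It is bounded on $\mathbb R$ and has $\dot\xi=0$. By (4), $\dot\delta=\tilde\xi$ is constant, hence zero. Then $r$ is constant, and boundedness forces $\sigma=r$. Next, $\dot h=k_2r$ is constant, hence zero, so $\delta=0$. Finally, $Pv=0$ gives $h_i=\pm h_c$ when $s>0$. The sign is unique because the limit set is connected. ∎

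Both signs can occur, since a follower driving backward at velocity $v_c$ is also in equilibrium. We call the equilibrium with all $h_i=h_c$ *aligned*.

### C. Local Lyapunov function and collision avoidance

For small $X$, let $q$ be the point near $0$ with $r(q)=\sigma$, and set

$$V=V_0+k_3\Delta(\delta,q)\asymp|r|^2+|\tilde\xi|^2+|\rho|^2+H,\qquad \Lambda=V+s .$$

We have $\frac{d}{dt}\Delta(\delta,q)=(\sigma-r)^\top\dot\delta-(\delta-q)^\top(\sigma-r)$. Since $U$ is strongly convex near $0$,

$$\dot V=-Q,\qquad Q=Q_0+k_3(\delta-q)^\top(\sigma-r)\asymp|\dot\xi|^2+|\rho|^2. \tag{6}$$

Moreover, $|X|^2\le C\Lambda$. For small $\Lambda_0$, the region $\{\Lambda\le\Lambda_0\}$ is therefore compact, forward invariant and free of collisions. The estimates for (3) below are made in this region.

Put

$$\theta^2=\sum_i(1-\alpha_i^2),\qquad E=|r|^2+|\tilde\xi|^2+|\rho|^2+s\theta^2,\qquad \mathcal C=\{2js/k_2:j=0,\dots,N\}.$$

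Then $|Pv|=s\theta$ and $s\theta^2\le2k_2H$. Also, $1-\alpha_i$ lies within $1-\alpha_i^2$ of $0$ or $2$. Consequently,

$$Q\le CE,\qquad E\le CV,\qquad \operatorname{dist}(V,\mathcal C)\le CE. \tag{7}$$

## IV. Formation Tracking with Slow Leaders

Let $\mathcal X$ be a compact set of initial states $(X,h)$ that contains a neighborhood of $\{X=0\}$, and whose solutions are admissible when $v_c=0$. The set $\{|X|\le\varrho\}$ qualifies for every $\varrho>0$ in the displacement-based case, and for small $\varrho$ in the bearing-only case. The following theorem is the main result.

**Theorem 2.** There are $s_0,\epsilon_0>0$ such that, for $0\le s\le s_0$ and $0<\epsilon\le\epsilon_0$, all solutions under (3) starting in $\mathcal X$ are admissible and

$$T(\epsilon,v_c)\asymp\frac{\log(2+s/\epsilon^2)}{(s+\epsilon^2)^m}. \tag{8}$$

For $0<s\le s_0$, the aligned equilibrium has exponential rate $\gamma\asymp s^m$.

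The reason for the two exponents is visible in (6). Without the filter, only $|\dot\xi|^2$ is dissipated, and this behaves like a squared acceleration. The filter adds $|\rho|^2$, which behaves like a squared velocity error. On slow motions, each time derivative costs a factor $\sqrt\Lambda$.

### A. Upper bound

**Lemma 1.** There is a function $W\asymp V$ such that

$$\dot W\le-c\Lambda^mE,\qquad \operatorname{dist}(W,\mathcal C)\le CE .$$

*Proof.* Let $R^2=|\tilde\xi|^2+Q$. By (4) and (6),

$$\dot\delta=\tilde\xi+O(\sqrt Q),\qquad \dot r=O(R),\qquad s\theta=O(R),\qquad \dot h=k_2r+O(R).$$

Put $\nu_i=\alpha_i^2h_i-\alpha_ih_c$. Then $|\nu|\le\theta$. Since $|\dot\alpha_i|\le\theta|\dot h|$, we also have $\dot\nu=\dot h+O(\theta|\dot h|)$. Define

$$\chi=r^\top\big(|r|^2h+s\nu\big).$$

This function is $O(E)$, and

$$\dot\chi=k_2(|r|^2+s)|r|^2+O\big(|r|^2R+s|r|R+R^2\big).$$

We have $\Lambda\le C(|r|^2+s+R^2)$, $E\le|r|^2+s\theta^2+CR^2$ and $s^2\theta^2\le CR^2$. These give $\Lambda E\le C[(|r|^2+s)|r|^2+R^2]$. Young's inequality therefore yields

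$$\dot\chi\ge c\Lambda E-C|\tilde\xi|^2-CQ. \tag{9}$$

If $k_3>0$, take $\psi=-\rho^\top\tilde\xi$. From $\dot\rho=-\rho-k_3\nabla^2U\,\dot\delta$ we obtain $\dot\psi\ge c|\tilde\xi|^2-CQ$. For a large constant $L$, (9) shows that $\Phi=\chi+L\psi$ satisfies $\dot\Phi\ge c\Lambda E-CQ$.

If $k_3=0$, take $\psi=\delta^\top\tilde\xi$, so that $\dot\psi\ge|\tilde\xi|^2-C\sqrt{EQ}$. For large $L$, the function $\Phi=\Lambda(\chi+L\psi)$ satisfies

$$\dot\Phi\ge c\Lambda^2E-C\Lambda\sqrt{EQ}-CQ .$$

Young's inequality absorbs the middle term.

In both cases $|\Phi|\le CE$ and $\dot\Phi\ge c\Lambda^mE-CQ$. By (6) and (7), $W=V-\eta\Phi$ has the required properties for a small constant $\eta>0$. ∎

*Proof of the upper bound in (8).* Apply Theorem 1 with $v_c=0$. By continuous dependence and compactness, for small $s$ all solutions from $\mathcal X$ enter $\{\Lambda\le\Lambda_0\}$ within a common bounded time. In particular, they are admissible.

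After entry, put $x=\epsilon^2+\operatorname{dist}(W,\mathcal C)$. Whenever $|\delta|>\epsilon$, we have $E\ge cx$ and $\Lambda\ge c(s+x)$, so $-\dot W\ge cx(s+x)^m$. The function $W$ never increases, and $\mathcal C$ has at most $N+1$ points. Changing the integration variable from $t$ to $W$ gives

$$T\le C+C\int_{\epsilon^2}^\infty\frac{dx}{x(s+x)^m}.$$

The integral is at most $\epsilon^{-2m}$ if $s\le\epsilon^2$, and at most $s^{-m}(1+\log(s/\epsilon^2))$ otherwise. ∎

### B. Lower bound

Write the closed loop as

$$\dot X=G(X,h)-\operatorname{col}(v,0),\qquad \dot h=\Omega(X,h). \tag{10}$$

Here $G$ and $\Omega$ are smooth near $X=0$, vanish at $X=0$, and do not depend on $v_c$. Define

$$A(h)=G_X(0,h),\qquad \Pi(h)X=\operatorname{col}(P\delta,0),\qquad \tilde A=A-\Pi .$$

The constraint (1) says that $\Pi G=0$, so $\Pi A=0$. Thus $\tilde A$ is Hurwitz exactly when the restriction of $A$ to $\ker\Pi$ is Hurwitz.

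**Lemma 2.** Under (3), $\tilde A(h)$ is Hurwitz for every $h$.

*Proof.* For $s=0$, $V$ does not depend on $h$. Its quadratic part is therefore a Lyapunov function for $\dot X=A(h)X$ with $h$ frozen, and its derivative is at most $-c(|\dot\xi|^2+|\rho|^2)$. Take a bounded solution in $\ker\Pi$ along which this derivative vanishes. Then $\dot\delta=\xi$ is constant, hence zero. Also $\rho=0$ and $DK\delta=-Df=0$. Together with $P\delta=0$, this gives $\delta^\top K\delta=0$, so $X=0$. The invariance principle completes the proof. ∎

Let $M(h)$ solve $\tilde A^\top M+M\tilde A=-I$, and put $\|y\|_h^2=y^\top M(h)y$. Since $\dot h=O(|X|)$, there is $a>0$ such that, for small $X$,

$$\dot y=\tilde Ay+j\quad\Longrightarrow\quad\frac d{dt}\|y\|_h^2\le-2a\|y\|_h^2+C|j|^2. \tag{11}$$

Differentiating (10) shows that $Y=\dot X$ obeys

$$\dot Y=\tilde AY+J,\qquad J=-\operatorname{col}(Pv,0)+(G_X-A)Y+G_h\Omega. \tag{12}$$

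**Lemma 3.** Fix $C_0$. Suppose that $V(0)>0$, $|\dot X(0)|^2\le C_0\Lambda(0)V(0)$, and $\Lambda(0)$ is sufficiently small. Then, for all $t\ge0$,

$$|\dot X|^2\le C\Lambda V,\qquad |\ddot X|^2\le C\Lambda V(\Lambda+e^{-at}),\qquad Q\le CV(\Lambda^m+\Lambda e^{-at}).$$

*Proof.* By (7), $V$ stays positive. We have $|X|^2\le C\Lambda$, $|Y|^2+|\dot h|^2\le CV$ and $|Pv|^2\le CsV$. Hence $|J|^2\le C\Lambda V$. Also $Q\le C|Y|^2$, by (6) and $\rho=k_3\dot\sigma$. By (11), the ratio $y_1=\|Y\|_h^2/(\Lambda V)$ satisfies

$$\dot y_1\le-2ay_1+C+C\Lambda y_1^2 .$$

The right side is negative at a sufficiently large fixed value of $y_1$, provided $\Lambda(0)$ is small. This proves the first bound and gives $Q\le C\Lambda V$.

Each of $G_X-A$, $G_h$ and $\Omega$ is smooth and vanishes at $X=0$. Each is therefore $O(\sqrt\Lambda)$, with time derivative $O(|Y|+|X||\dot h|)=O(\sqrt{\Lambda V})$. For $Z=\ddot X$, (12) gives $Z=O(\sqrt{\Lambda V})$. Differentiating (12), and using $\dot Pv=O(s\sqrt V)$, gives

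$$\dot Z=\tilde AZ+O(\Lambda\sqrt V).$$

For small $\Lambda(0)$, the ratio $y_2=\|Z\|_h^2/(\Lambda^2V)$ thus satisfies $\dot y_2\le-ay_2+C$ and $y_2(0)\le C/\Lambda(0)$. Since $\Lambda\le\Lambda(0)$, the second bound follows.

For $m=1$, the third bound is already proved. For $m=2$, differentiate the first identity in (4):

$$\dot\xi=\ddot\delta-(k_1D+P)\ddot\xi-(k_1-1)\dot D\dot\xi .$$

As $\dot D$ is small, $Q\le C|\dot\xi|^2\le C|\ddot X|^2$. ∎

*Proof of the lower bound in (8).* Take a small $U_0>0$ with $U_0\ge s/(2k_2)$. Since $r$ is a local diffeomorphism, we can start from

$$h_i=h_c,\qquad\xi=0,\qquad\sigma=r,\qquad Dr=0,\qquad U=U_0 .$$

This state lies in $\mathcal X$. It has $\dot X(0)=-\operatorname{col}(v,0)$ and $V(0)=U_0+Ns^2/2$, so Lemma 3 applies with $C_0=2k_2N$. For small $\Lambda(0)$ we obtain

$$V(t)\ge\tfrac12U_0\,e^{-C\Lambda(0)^mt},\qquad V\le2U+2H. \tag{13}$$

The first inequality follows by integrating the bound on $Q/V$. The second follows from $|\tilde\xi|^2+|\rho|^2\le C|\dot X|^2\le C\Lambda V$.

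*Bounded $s/\epsilon^2$.* Choose $U_0=L(s+\epsilon^2)$ with $L$ a large constant. By (13), $V\ge U_0/4$ up to time $c(s+\epsilon^2)^{-m}$. Since $H\le2Ns/k_2$, during this time $U\ge L\epsilon^2/8$, and hence $|\delta|>\epsilon$. This proves (8) whenever $s/\epsilon^2$ is below any fixed bound.

*Large $s/\epsilon^2$.* Choose $U_0=s/(2k_2)$. Then $V<s/k_2$ and $\Lambda\asymp s$. All $\alpha_i$ stay positive, so $k_2H\le s\theta^2$. Given a constant $L$, if $s/\epsilon^2$ is large enough then (13) gives

$$V\ge L\epsilon^2\quad\text{for }t\le t_1:=c\,s^{-m}\log(s/\epsilon^2).$$

We show that $|\delta|>\epsilon$ for a fixed fraction of this time.

Let $I\subset[\ell,t_1]$ be an interval of length $\ell=\eta/\sqrt s$, with $\eta$ fixed below. Suppose that $|\delta(t_*)|\le\epsilon$ for some $t_*\in I$, and put $V_*=V(t_*)$. For small $s$ we have $e^{-a\ell}\le s$. We also have $V\le2V_*$ on $I$, because $Q\le CsV$. Lemma 3 then gives $|\ddot\delta|\le C_1s\sqrt{V_*}$ on $I$, with $C_1$ independent of $\eta$ and $L$.

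For large $L$ we have $U(t_*)\le V_*/4$, so $H(t_*)\ge V_*/4$ by (13). By (4),

$$|\dot\delta(t_*)|\ge s\theta(t_*)\ge c_1\sqrt{sV_*},\qquad c_1=\sqrt{k_2}/2 .$$

Take $\eta=c_1/(2C_1)$. Throughout $I$, the component of $\delta$ along $\dot\delta(t_*)$ increases at speed at least $c_1\epsilon\sqrt{sL}/2$. Hence $|\delta|\le\epsilon$ for a time at most $4/(c_1\sqrt{sL})$, which is at most $\ell/2$ for large $L$.

Thus $|\delta|>\epsilon$ on at least half of every such interval. Since $\ell/t_1\to0$ as $s\to0$, we conclude that $T\ge t_1/4$. ∎

*Proof that $\gamma\asymp s^m$.* On $\{V<s/k_2\}$ we have $E\asymp V$. For fixed $s$, $V$ is comparable there to the squared distance from the aligned equilibrium. Lemma 1 gives $\dot W\le-cs^mW$, so $\gamma\ge cs^m$. The last solution constructed above converges to this equilibrium and satisfies $V\ge cs\,e^{-Cs^mt}$. Hence $\gamma\le Cs^m$. ∎

## V. Formation Control with Stationary Leaders

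### A. Limits of smooth feedback

Consider any controller for (1) with a finite-dimensional state $\zeta$, and put $X=\operatorname{col}(\delta,\zeta)$. Call it *smooth* if $u$, $\omega$ and $\dot\zeta$ are time-invariant $C^\infty$ functions of $(X,h)$ that vanish at $X=0$ for every $h$. It may be centralized. Its closed loop has the form (10), and $\Pi A=0$ forces $(d-1)N$ zero eigenvalues of $A(h)$.

Call a smooth controller *regular* if:

1. for every $h$, all remaining eigenvalues of $A(h)$ have negative real part;
2. for $v_c=0$, there is a smooth $V(X,h)\asymp|X|^2$ with $\dot V\le0$ near $X=0$.

By Lemma 2 and (6), protocol (3) is regular. Relations (11) and (12) hold for every regular controller.

**Lemma 4.** Let $v_c=0$ and let the controller be regular. Outside a null set of initial states, every solution with $X\to0$ satisfies, for all large $t$,

$$0<|X|\le C|\delta|,\qquad|\dot X|\le C|X|^2. \tag{14}$$

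*Proof.* Discard the equilibria $X=0$, and put $w=P\delta$. Then $\dot w=\dot P\delta=O(|X|^2)$ and $J=O(|X|^2)$. Also $\tilde AX=Y-\operatorname{col}(w,0)+O(|X|^2)$. For small $X$ it follows that

$$|X|\asymp\|Y\|_h+|w|,\qquad \frac d{dt}\|Y\|_h^2\le-2a\|Y\|_h^2+C|X|^4 .$$

On the boundary of the cone $\|Y\|_h\le|w|$, the derivative of $\|Y\|_h^2-|w|^2$ is at most $-2a|w|^2+C|w|^3<0$. The cone is therefore forward invariant while $X$ is small.

Inside the cone, $|X|\asymp|w|$, and $y=\|Y\|_h^2/|w|^4$ satisfies $\dot y\le-ay+C$. This gives (14). A solution that instead stays outside the cone for all large $t$ satisfies $X=O(e^{-at/2})$. It remains to show that such solutions form a null set.

For small $\eta>0$, let $\mathcal F$ be the closed set of initial states with $|X(t)|\le\eta e^{-at/2}$ for all $t\ge0$. Take two states in $\mathcal F$ with the same $h$, $D\delta$ and $\zeta$, and let $b$ be the distance between their values of $w$.

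Both solutions stay within $C\eta$ of the equilibrium $(0,h(0))$, whose linearization has no eigenvalue with positive real part. For small $\eta$, Gronwall's inequality bounds their distance by $Cbe^{at/4}$. As a function of the state, $\dot w$ vanishes to second order at $X=0$. Its values on the two solutions thus differ by at most $C\eta be^{-at/4}$. Both values of $w$ tend to zero, so integration gives $b\le C\eta b$, and hence $b=0$.

By Fubini's theorem, $\mathcal F$ is null. Every solution with $X=O(e^{-at/2})$ lies in $\mathcal F$ at some integer time. The flow maps are local diffeomorphisms, so the initial states of these solutions form a null set. ∎

**Theorem 3.**

(i) Let $v_c=0$ and let the controller be regular. Outside a null set of initial states, every solution with $X\to0$ satisfies $|\delta(t)|\ge ct^{-1/2}$ for all large $t$.

(ii) Let the controller be smooth, and fix $h_c$. Suppose that for small $s\ge0$ the closed loop has an equilibrium that is Lipschitz in $s$ and has $X=0$ at $s=0$. Then its exponential rate satisfies $\gamma\le Cs$ for small $s$.

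*Proof.* (i) Expand $Q=-\dot V\ge0$ in $X$ as $Q_2+Q_3+O(|X|^4)$, where $Q_j$ is homogeneous of degree $j$. If $V_2$ is the quadratic part of $V$, then $Q_2=-\nabla_XV_2^\top AX$. So $Q_2$ is positive semidefinite and vanishes on $\ker A$. Since $Q_3$ is odd and $Q\ge0$, $Q_3$ also vanishes on $\ker A$.

Split $X=X_0+X_1$, with $X_0\in\ker A$ and $X_1\in\ker\Pi$. By (14), $|X_1|\le C|AX|\le C|X|^2$. Therefore

$$Q=Q_2(X_1)+Q_3(X_0+X_1)+O(|X|^4)=O(|X|^4).$$

Thus $\dot V\ge-CV^2$, and $|\delta|^2\ge cV\ge c/t$ for large $t$.

(ii) The linearization is singular at $s=0$ and changes by $O(s)$. Fix a small circle around $0$ that excludes its nonzero eigenvalues at $s=0$. The sum of the eigenvalues inside this circle is an analytic function of the matrix, so it is $O(s)$. One of them therefore has real part at least $-Cs$. ∎

### B. Asymptotic behavior of the protocols

With stationary leaders, the worst-case order in Theorem 2 is attained by almost every admissible solution.

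**Theorem 4.** Let $v_c=0$. Every admissible solution under (3) satisfies $|\delta(t)|\le Ct^{-1/(2m)}$ for large $t$. Outside a null set of initial states, every admissible solution satisfies, for large $t$,

$$|\delta(t)|\asymp t^{-\frac1{2m}},\qquad \int_0^t|\dot h|\asymp t^{1-\frac1{2m}},\qquad \int_0^t|\dot\delta|\asymp\begin{cases}t^{1/2},&k_3=0,\\ \log t,&k_3>0,\end{cases}$$

and its stacked heading $h(t)$ has no limit.

*Proof.* By Theorem 1, $X\to0$. Now $\Lambda=V\asymp E\asymp|X|^2$, so Lemma 1 gives $\dot W\le-cW^{m+1}$. This proves the upper bound.

Outside a null set, (14) holds, so Lemma 3 applies from some time $t_0$. By Theorem 3(i), $e^{-a(t-t_0)}\le V$ for large $t$. Hence $\dot V\ge-CV^{m+1}$, and $|\delta|\asymp|X|\asymp t^{-1/(2m)}$.

By (4) and (14), $\dot h=k_2r+O(|X|^2)$, which gives the first integral. For the second, (14) gives $|\dot\delta|\le C|X|^2$. Conversely,

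$$\frac d{dt}(h^\top r)\ge c|X|^2-C|\dot\delta|,$$

and $h^\top r$ is bounded. Since $\int_0^t|X|^2$ diverges, $\int_0^t|\dot\delta|\asymp\int_0^t|X|^2$, which has the stated order.

Finally, $|\dot r|\le C|r|^2$. For a small constant $\eta$ and all large $t$, the vector $\dot h$ therefore stays within $k_2|r(t)|/2$ of $k_2r(t)$ on $[t,t+\eta/|r(t)|]$. Over this interval $h$ is displaced by at least $k_2\eta/2$, so it cannot converge. ∎

## VI. Example

The leading constants can be computed for one planar follower whose desired bearings to two stationary leaders are orthogonal. The displacement-based law then has $r=-\delta$. Expressing $r$, $\xi$ and $\rho$ as complex numbers in the body frame gives

$$\dot r=-u-\mathrm i\omega r,\qquad \dot\xi=\operatorname{Re}f-\mathrm i\operatorname{Im}\xi-\mathrm i\omega\xi,\qquad \dot\rho=-\rho-k_3u-\mathrm i\omega\rho,$$

where $u=\operatorname{Re}(k_1f+\xi)$ and $\omega=k_2\operatorname{Im}(f+\xi)$.

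Write $r=x+\mathrm iy$, so that $\dot y=-\omega x$. The origin is stable and has a one-dimensional center manifold tangent to the $y$-axis. Every nearby solution approaches a solution on this manifold exponentially [16]. Matching Taylor coefficients on the manifold gives

$$\omega\sim k_2y,\qquad u\sim\operatorname{Re}\xi\sim k_2y^2,\qquad \operatorname{Im}\xi\sim-k_2^2y^3 .$$

For $k_3=0$ it gives $x\sim-\omega\operatorname{Im}\xi\sim k_2^3y^4$, so $\dot y\sim-k_2^4y^5$. For $k_3>0$ it gives $x\sim-\operatorname{Re}\rho\sim k_2k_3y^2$, so $\dot y\sim-k_2^2k_3y^3$. Almost every solution therefore satisfies

$$|\delta(t)|\sim\frac1{k_2(4t)^{1/4}}\quad(k_3=0),\qquad\qquad|\delta(t)|\sim\frac1{k_2(2k_3t)^{1/2}}\quad(k_3>0).$$

Take $k_2=3$, the value used for this law in [4]. The first expression reaches 1 cm after about 3.6 days. With $k_3=1$, the second does so after about 9 minutes. These figures are evaluations of the asymptotic formulas, not simulation results.

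## VII. Conclusion

We determined the order of the settling time of both protocols of [4], uniformly for small leader speeds and tolerances. Their error generically decays like $t^{-1/4}$ at rest, and their exponential rate is quadratic in a small leader speed. A lead filter improves these orders to $t^{-1/2}$ and a linear rate, without communication or new measurements.

The optimality in Theorem 3 concerns these two limiting regimes and the stated controller classes. It does not cover nonsmooth or time-varying feedback. Directed sensing graphs, and the dependence of the constants on the network size, are left for future work.
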